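# Saddle Avoidance for Variance-Reduced Gradient Tracking with Orthogonality Constraints, and Its Failure in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VRSGT algorithm of Wang and Liu finds first-order stationary points of decentralized problems on the Stiefel manifold. One expects a random initial point to make these points second-order stationary. We show that this is false in general. On every sphere of dimension at least four, we construct $C^\infty$ losses for which, with probability as close to one as desired and for all small stepsizes, every accumulation point of VRSGT is a strict saddle. The construction also traps plain gradient descent in $\mathbb R^4$. Thus the time needed to escape saddles, previously known to be exponential in the dimension on some instances, can be infinite in a fixed dimension.

Our positive results assume locally Lipschitz Hessians, a large penalty parameter, a small constant stepsize, and an initial point with a density. Almost surely, some accumulation point is second-order stationary if the manifold has dimension at most three, and all of them are if it has dimension at most two. Neither bound can be raised. For analytic or semialgebraic losses in any dimension, VRSGT converges almost surely to a second-order stationary point without added noise. For bounded initial densities we also give a finite-time bound with an instance-dependent constant.

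## 1 Introduction

Consider $d$ agents, each holding $l$ samples, that jointly solve

$$
\min_{X\in\mathbb R^{n\times p}}\ f(X):=\frac1{dl}\sum_{i=1}^d\sum_{j=1}^l f_i^{[j]}(X)\qquad\text{s.t.}\quad X^\top X=I_p. \tag{1.1}
$$

The feasible set is the Stiefel manifold $\mathcal S_{n,p}$, of dimension $m=np-p(p+1)/2$.

Wang and Liu [17] proposed the variance-reduced stochastic gradient tracking (VRSGT) algorithm for (1.1) and bounded its first-order stationarity gap. Their applications are principal component analysis (PCA) and dual principal component pursuit (DPCP), where a saddle point is a wrong subspace or a wrong plane.

Variance reduction suppresses the noise that pushes stochastic gradient methods away from saddles. We ask whether a random initial point can do that job instead. Smoothness alone does not make the iterates converge, so the question must be asked about their accumulation points.

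### 1.1 Decentralized Formulation

Agent $i$ keeps a copy $X_i$ and communicates through a mixing matrix $W$. We write $\mathbf X$ for the stacked copies and $\bar X$ for their mean.

**Assumption 1.** $W$ is symmetric and doubly stochastic, and $\lambda:=\|W-\mathbf 1\mathbf 1^\top/d\|_2<1$.

**Assumption 2.** Each $f_i^{[j]}$ is twice differentiable on $\mathbb R^{n\times p}$ with a locally Lipschitz Hessian.

Let $N(X)=X^\top X-I_p$ and $\mathcal R=\{X:\|N(X)\|\le1/6\}$. Following [17], for a penalty parameter $\beta>0$ define

$$
G_i^{[j]}(X)=\nabla f_i^{[j]}(X)\big(I_p-\tfrac12N(X)\big)-X\,\mathrm{sym}\big(X^\top\nabla f_i^{[j]}(X)\big),\qquad H_i^{[j]}(X)=G_i^{[j]}(X)+\beta XN(X).
$$

Omitting an index means averaging over it. The stationarity gap of [17] is

$$
\mathtt{StaGap}(\mathbf X)=\|G(\bar X)\|^2+\frac1d\sum_i\|X_i-\bar X\|^2+\|N(\bar X)\|^2 .
$$

**Definition 1.1.** A point $Y\in\mathcal S_{n,p}$ is *stationary* if $\operatorname{grad}f(Y)=0$. Its *index* is the number of negative eigenvalues of $\operatorname{Hess}f(Y)$. It is *second-order stationary* if its index is zero, and a *strict saddle* otherwise. We call $\mathbf X$ *$(\epsilon,\gamma)$-stationary* if

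$$
\mathtt{StaGap}(\mathbf X)\le\epsilon\quad\text{and}\quad\lambda_{\min}\big(\operatorname{Hess}f(\Pi\bar X)\big)\ge-\gamma,
$$

where $\Pi X=X(X^\top X)^{-1/2}$.

### 1.2 Existing Works

**Random initialization.** Gradient descent and many related methods converge to a strict saddle with probability zero [11, 12], even when the saddles are not isolated [15]. These theorems concern sequences that have a limit. Du et al. [5] show that gradient descent can need time exponential in the dimension to pass a chain of saddles.

**Stochastic methods.** Hsieh et al. [8] prove saddle avoidance on manifolds when the noise is uniformly exciting. Han and Gao [7] obtain polynomial bounds for a Riemannian variance-reduced method by adding perturbations. Qiu et al. [16] point out that uniform excitation is incompatible with variance reduction, and they develop a pathwise avoidance theory without it. Our positive results are also pathwise.

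**Gradient tracking.** Daneshmand, Scutari and Kungurtsev [4] prove saddle avoidance for unconstrained gradient tracking by randomizing both the local copies and the tracking variables. VRSGT starts all copies at one point and computes the tracking variables from it. Its initial states form a null set of the state space, so a stable manifold theorem alone says nothing about them.

**Borrowed ideas.** Gradient trajectories that spiral toward a circle of critical points are classical [2, 14]. Earlier contraction is known to postpone the escape along an unstable direction; see [5] and the theory of delayed loss of stability [13]. Our counterexample combines these mechanisms. The positive proofs adapt merit functions for infeasible methods [1], the comparison of two coupled runs [9], uniform length bounds [10], and the convergence principle for one-dimensional kernels [6].

### 1.3 Our Contributions

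1. We construct smooth losses on spheres ($p=1$, $n\ge5$) for which randomly initialized VRSGT, with high probability, accumulates only at strict saddles. The same holds for gradient descent in $\mathbb R^4$ (Theorems 4.1 and 4.2). To our knowledge, no such example was known for gradient descent.

2. We prove that four is the least dimension in which this can happen with positive probability (Theorem 3.1).

3. Under the Łojasiewicz inequality, we prove that VRSGT, with its original initialization scheme, converges almost surely to a second-order stationary point. For fixed $\gamma$ and a bounded initial density, it reaches an $(\epsilon,\gamma)$-stationary point in $O(1/\epsilon+\log(1/\delta))$ rounds with probability $1-\delta$. The constant depends on the instance (Theorem 3.2).

**Table 1.** Accumulation points of VRSGT under Assumptions 1 and 2, with large $\beta$, a small constant stepsize, and an initial point with a density on $\mathcal R$.

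| Setting | Holds almost surely | Can occur with high probability on spheres |
|---|---|---|
| $m\le2$ | all are second-order stationary | |
| $m=3$ | at least one is second-order stationary | some are strict saddles |
| $m\ge4$ | their index is not a positive constant | all are strict saddles |
| analytic or semialgebraic $f$, any $m$ | there is only one, and it is second-order stationary | |

### 1.4 Notations

The Frobenius norm is $\|\cdot\|$, and $\mathrm{sym}(B)=(B+B^\top)/2$. The operators grad and Hess refer to the embedded metric. Bold letters denote stacked local variables, bars denote means, and $\mathbf W=W\otimes I_n$.

In Sections 2 and 3 and their proofs, $c$ and $C$ are positive constants that may depend on the losses, the dimensions, $W$, $\beta$ and the inner loop length $q$. Unless stated otherwise, they do not depend on the stepsize. They never depend on the iteration, the batches or the initial point.

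## 2 Algorithm Dynamics

We first recall the algorithm. We then develop two tools: a merit function for one run, and a comparison of two runs.

### 2.1 The Algorithm

We number the inner and outer iterations of [17, Algorithm 1] consecutively. Start from $X_i^0=X_{\rm init}\in\mathcal R$ and $D_i^0=S_i^0=H_i(X_{\rm init})$, and set

$$
\begin{aligned}
\mathbf X^{k+1}&=\mathbf W(\mathbf X^k-\eta\mathbf D^k),\\
S_i^{k+1}&=\begin{cases}H_i(X_i^{k+1}),& q+1\text{ divides }k,\\ S_i^k+\frac1\tau\sum_{j\in\mathcal C_i^k}\big(H_i^{[j]}(X_i^{k+1})-H_i^{[j]}(X_i^k)\big),&\text{otherwise},\end{cases}\\
\mathbf D^{k+1}&=\mathbf W\mathbf D^k+\mathbf S^{k+1}-\mathbf S^k .
\end{aligned}\tag{2.1}
$$

Each iteration uses two communication rounds, and $\bar D^k=\bar S^k$ for all $k$.

We fix the batches $\mathcal C_i^k$, each of size $\tau$, arbitrarily. By Fubini's theorem, our conclusions also hold for random batches drawn independently of $X_{\rm init}$.

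### 2.2 A Merit Function

The field $H$ need not be a gradient. The first lemma supplies the properties of a gradient that we use.

**Lemma 2.1.** *Under Assumption 2, there is $\beta_0$, depending only on $f$, such that the following hold for $\beta\ge\beta_0$.*

*(a) For a suitable $K>0$, the function $h=f\circ\Pi+K\|N\|^2$ satisfies, on $\mathcal R$,*

$$
\langle XN,H\rangle\ge\|N\|^2,\qquad\langle\nabla h,H\rangle\ge c\|H\|^2,\qquad\|\nabla h\|+\|\operatorname{grad}f(\Pi X)\|+\|N\|\le C\|H\|.
$$

*(b) At each stationary point $Y$, the Jacobian $A_Y$ of $H$ is self-adjoint for an inner product $\langle\cdot,\cdot\rangle_Y$ that depends continuously on $Y$. Its eigenvalues are those of $\operatorname{Hess}f(Y)$ together with positive numbers.*

In the rest of this section, Assumptions 1 and 2 hold, $\beta\ge\beta_0$, and $0<\eta<\bar\eta$. The threshold $\bar\eta$ depends on the same data as $c$ and $C$.

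**Lemma 2.2.** *Every run has $\bar X^k\in\mathcal R$. There are numbers $u_k\ge0$, continuous in $X_{\rm init}$, such that $\omega_k:=\|H(\bar X^k)\|+u_k$ and $\Psi_k:=h(\bar X^k)+u_k^2$ satisfy*

$$
\omega_k\le C,\qquad\|\bar X^{k+1}-\bar X^k\|\le C\eta\omega_k,\qquad\mathtt{StaGap}(\mathbf X^k)\le C\omega_k^2,\qquad\Psi_{k+1}\le\Psi_k-c\eta\omega_k^2 .
$$

In particular, $\sum_k\omega_k^2\le C/\eta$, so the steps and the consensus error tend to zero. All agents therefore have the same set $\Omega$ of accumulation points. It is a nonempty compact connected set of stationary points, and $f$ is constant on it.

### 2.3 Comparison of Two Runs

Take two runs with the same batches, and mark the second with primes. Put

$$
Z_k=\bar X^k-\bar X'^k,\qquad V_k=H(\bar X^k)-H(\bar X'^k).
$$

**Lemma 2.3.** *We have $\|Z_{k+1}-Z_k\|\le C\eta\|Z_k\|\le\frac12\|Z_k\|$. Moreover, there is $\varrho<1$ such that, for all $t\le k$,*

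$$
\|Z_{k+1}-Z_k+\eta V_k\|\le C\eta^{3/2}\|V_k\|+C\eta\Big(\varrho^{k-t}+\max_{t\le j\le k}(\omega_j+\omega_j')\Big)\|Z_k\|. \tag{2.2}
$$

The only lasting error in (2.2) is proportional to $\|V_k\|$. This lets one stepsize handle all strict saddles, however weak their negative curvature.

For $\kappa>0$, let $\mathcal K_\kappa$ be the compact set of stationary points whose Hessian has an eigenvalue at most $-2\kappa$ and no eigenvalue in $(-2\kappa,-\kappa/2)$.

**Proposition 2.4.** *For each $\kappa>0$ there are $\zeta,c_1,C_1>0$, which may depend on $\kappa$ and $\eta$, such that*

$$
E_\kappa(t,s)=\big\{X_{\rm init}\in\mathcal R:\ \operatorname{dist}(\bar X^k,\mathcal K_\kappa)\le\zeta\text{ and }\omega_k\le\zeta\text{ for }t\le k\le t+s\big\}
$$

*has Lebesgue measure at most $C_1e^{C_1t-c_1s}$ for all integers $t,s\ge0$.*

The lemmas are proved in Appendix A and the proposition in Appendix B.

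## 3 Convergence Analysis

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, $\beta\ge\beta_0$ and $0<\eta<\bar\eta$. For every sequence of batches and Lebesgue-almost every $X_{\rm init}\in\mathcal R$, the following hold.*

1. *The index is not a positive constant on $\Omega$. In particular, VRSGT does not converge to a strict saddle.*
2. *If $m\le2$, every point of $\Omega$ is second-order stationary.*
3. *If $m=3$, at least one point of $\Omega$ is second-order stationary.*

We say that the Łojasiewicz inequality holds at a stationary point $Y$ if there is $\alpha\in[1/2,1)$ such that

$$
|f(X)-f(Y)|^\alpha\le C\|\operatorname{grad}f(X)\|\quad\text{for all }X\in\mathcal S_{n,p}\text{ near }Y. \tag{3.1}
$$

It holds at every stationary point when $f$ is real analytic, or $C^1$ and semialgebraic [3].

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that (3.1) holds at every stationary point. Then every run converges, and its limit is second-order stationary for almost every $X_{\rm init}$.*

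*Suppose also that $X_{\rm init}$ has a bounded density on $\mathcal R$, and fix $\gamma>0$. There is $C_*$ such that, for all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ some iterate with*

$$
k\le C_*\big(1/\epsilon+\log(1/\delta)\big)
$$

*is $(\epsilon,\gamma)$-stationary. The constant $C_*$ depends on the problem, the algorithmic parameters, the density bound and $\gamma$.*

Both proofs are in Appendix B.

The order $1/\epsilon$ is that of the first-order bound in [17]. Theorem 3.2 covers the PCA and DPCP losses of that paper. For PCA the limit is almost surely a global minimizer. Indeed, a stationary $X$ spans an invariant subspace of the covariance matrix. If an eigenvector $z$ orthogonal to this subspace has a larger eigenvalue than an eigenvector $Xy$ inside it, then $zy^\top$ is a direction of negative curvature.

**Remark 3.3.** Appendix B uses the algorithm only through Lemmas 2.1–2.3. The properties needed there are immediate for gradient descent with a small constant stepsize on a coercive function on $\mathbb R^m$ with a locally Lipschitz Hessian. Take $H=\nabla f$, $h=f$, $\Pi=\mathrm{id}$, $N=0$ and $u_k=0$, and let $\mathcal R$ be a sublevel set. Both theorems therefore hold for that method too.

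## 4 Counterexamples

### 4.1 Trapping Theorems

**Theorem 4.1.** *Let $p=1$, $n\ge5$ and $\delta\in(0,1)$. Let $X_{\rm init}$ have a given density on $\mathcal R$ or on the sphere. There are $f\in C^\infty(\mathbb R^n)$, constants $\gamma,\epsilon_0>0$, a circle $\Gamma\subset\mathcal S_{n,1}$, and a relatively open set $U\subset\mathcal R$ of probability at least $1-\delta$, with the following properties.*

*(a) Every stationary point is a strict saddle or a nondegenerate local minimizer. Every point of $\Gamma$ is stationary, with smallest Hessian eigenvalue $-\gamma$.*

*(b) Let all $f_i^{[j]}$ equal $f$. For any $W,q,\tau$, any $\beta>0$, all sufficiently small $\eta$, and every $X_{\rm init}\in U$, VRSGT has $\Omega=\Gamma$. No iterate is $(\epsilon_0,\gamma/2)$-stationary.*

*For $n=4$, the same construction gives $\Omega=\Gamma$, where $\Gamma$ contains both strict saddles and second-order stationary points.*

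**Theorem 4.2.** *Let $m\ge4$ and let $\mathcal B\subset\mathbb R^m$ be bounded. There is a coercive $f\in C^\infty(\mathbb R^m)$, with an $L$-Lipschitz gradient and a Lipschitz Hessian, that satisfies (a) for some circle $\Gamma$ and some $\gamma>0$. For every $x^0\in\mathcal B$ and all stepsizes $\eta_k\in(0,1/L]$ with $\sum_k\eta_k=\infty$, the sequence*

$$
x^{k+1}=x^k-\eta_k\nabla f(x^k)
$$

*has accumulation set $\Gamma$. For some $\epsilon_0>0$, no iterate satisfies both $\|\nabla f\|^2\le\epsilon_0$ and $\nabla^2f\succeq-\frac\gamma2I$.*

Thus the dimension bounds in Theorem 3.1 cannot be raised, and (3.1) cannot be dropped from Theorem 3.2.

### 4.2 The Test Problem

We use a planar variable $\xi=(w,\theta)$, where $\theta$ is an angle, and transverse variables $v=(v_1,v_2,\dots)$. For $\mu,M>0$ define

$$
g(\xi)=e^{-\mu s}\big(2-\cos(s-\theta)\big),\qquad s=M/|w|,
$$

and put $g=0$ at $w=0$. This $C^\infty$ function has a valley that winds infinitely often around the circle $w=0$.

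Fix $w_1>0$. Let $\chi(w)\in[0,1]$ be smooth, equal to $1$ near $0$, and equal to $0$ for $|w|\ge w_1$. Let $\psi_1(\theta),\psi_2(\theta)\in[0,1]$ be smooth, with disjoint supports, and each equal to $1$ on an arc of length one. Put $\psi_i\equiv1$ for $i\ge3$, and set

$$
F(\xi,v)=g(\xi)+\frac12\sum_ia_i(\xi)v_i^2,\qquad a_i=1-(1+\gamma)\chi(w)\big(1-\psi_i(\theta)\big). \tag{4.1}
$$

The circle $\Gamma=\{w=0,\ v=0\}$ is stationary, and its Hessian is $\operatorname{diag}(0,0,a_1,a_2,\dots)$. At each of its points, $\min\{a_1,a_2\}=-\gamma$. Some direction is therefore always unstable, but each direction is strongly contracted during part of every lap.

The next lemma shows that a descent sequence spends a fixed fraction of its elapsed time in each contracting arc. For small $\gamma$, this outweighs all the expansion.

**Lemma 4.3.** *Given $A\ge1$, put $\mu=1/(50A^2)$ and $\vartheta=3e^{8\pi\mu}$. There is $c_0\in(0,1)$, depending only on $A$, such that the following holds for all large $M$. Consider a finite or infinite sequence $\xi_k$, with $\theta_k$ lifted to $\mathbb R$. Suppose that each step starts at $0<|w_k|\le2$ and satisfies, for some $\eta_k\in(0,1]$,*

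$$
\|\xi_{k+1}-\xi_k\|\le A\eta_k\|\nabla g(\xi_k)\|,\qquad\langle\nabla g(\xi_k),\xi_{k+1}-\xi_k\rangle\le-\frac{\eta_k}A\|\nabla g(\xi_k)\|^2 . \tag{4.2}
$$

*Write $g_k=g(\xi_k)$ and $t_k=\sum_{j<k}\eta_j$. Then:*

1. *$g_k$ decreases, and $g_kt_k\le72A/\mu^2$.*
2. *$s_k-\theta_k$ stays within $2\pi$ of its initial value.*
3. *If $g_k\le g_0/\vartheta$, then every arc $I$ of length one satisfies*

$$
\sum_{j<k,\ \theta_j\in I\bmod 2\pi}\eta_j\ \ge\ c_0\max\{t_k,\,1/g_k\}.
$$

Appendix C proves the lemma and both theorems.

## 5 Concluding Remarks

Under our assumptions, random initialization prevents VRSGT from converging to a strict saddle. From dimension four on, it need not prevent the iterates from approaching a set made entirely of strict saddles. The Łojasiewicz inequality removes this possibility.

The counterexamples are not generic, and we have constructed the constrained ones only for $p=1$. Our threshold $\bar\eta$ depends on $q$, and our bound for $C_*$ is exponential in a bound on the path length. We therefore make no claim about the dependence of the sample complexity on $l$. We leave open which kinds of diversity among the sample Hessians let the remaining noise of VRSGT produce escape in polynomial time.

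## Appendix A. Proofs of Lemmas 2.1–2.3

**Proof of Lemma 2.1.** Put $\Lambda=\mathrm{sym}(X^\top\nabla f(X))$.

(a) Direct expansion, as in [17, Appendix A], gives $\langle XN,G\rangle=-\frac32\langle\Lambda,N^2\rangle$. On $\mathcal R$ we have $\|XN\|^2\ge\frac56\|N\|^2$, so the first inequality holds for large $\beta$.

Both $H$ and $\nabla(f\circ\Pi)$ equal $\operatorname{grad}f$ on the manifold, and $\|X-\Pi X\|\le\|N\|$. Hence both equal $\operatorname{grad}f(\Pi X)+O(\|N\|)$ on $\mathcal R$. Since $\nabla\|N\|^2=4XN$,

$$
\langle\nabla h,H\rangle\ge\tfrac12\|\operatorname{grad}f(\Pi X)\|^2+(4K-C)\|N\|^2 .
$$

Take $K$ large and let $\nu=\|\operatorname{grad}f(\Pi X)\|+\|N\|$. Then $\langle\nabla h,H\rangle\ge c\nu^2$ and $\|\nabla h\|+\|H\|\le C\nu$. These imply $\|H\|\ge c\nu$, which completes (a).

(b) On the tangent space at a stationary point $Y$, we have $A_Y=\operatorname{Hess}f(Y)$, because $H$ restricts to $\operatorname{grad}f$ and vanishes at $Y$. The normal vectors are $YS$ with $S$ symmetric. Differentiating

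$$
\mathrm{sym}(X^\top H)=-\tfrac12\mathrm{sym}(X^\top\nabla f\,N)-\mathrm{sym}(N\Lambda)+\beta(N+N^2)
$$

at $Y$, where $Y^\top\nabla f(Y)=\Lambda$, shows that the normal block of $A_Y$ is

$$
S\mapsto2\beta S-3\,\mathrm{sym}(\Lambda S).
$$

So $A_Y$ is block triangular with symmetric diagonal blocks. For large $\beta$, all eigenvalues of the normal block exceed $\|\operatorname{Hess}f(Y)\|_2+1$, uniformly in $Y$. The Sylvester equation that removes the off-diagonal block then has a unique solution, which is continuous in $Y$. It gives an invertible $P_Y$ such that $P_Y^{-1}A_YP_Y$ is symmetric. Set $\langle Z,Z'\rangle_Y=\langle P_Y^{-1}Z,P_Y^{-1}Z'\rangle$. ∎

By compactness, the norms $\|\cdot\|_Y$ are uniformly equivalent to $\|\cdot\|$.

**A linear estimate.** We will apply the following estimate to one run and to the difference of two runs. Let $(\mathbf X^k,\mathbf D^k,\mathbf S^k)$ satisfy the first and third lines of (2.1), with $\bar D^k=\bar S^k$. Let $\mathbf J=(\mathbf 1\mathbf 1^\top/d)\otimes I_n$. Given numbers $b_k\ge0$, define

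$$
a_k=\|\mathbf X^{k+1}-\mathbf X^k\|,\qquad x_k=\|(I-\mathbf J)\mathbf X^k\|,\qquad y_k=\eta\|(I-\mathbf J)\mathbf D^k\|,
$$

and let $z_0=0$ and $z_{k+1}=z_k/2+a_k+b_k$. Suppose that, for some matrices $V_k$,

$$
\|\mathbf S^{k+1}-\mathbf S^k\|\le Cz_{k+1},\qquad\|\bar S^k-V_k\|\le C(x_k+z_k+b_k). \tag{A.1}
$$

The recursions then give

$$
\begin{gathered}
x_{k+1}\le\lambda(x_k+y_k),\qquad y_{k+1}\le\lambda y_k+C\eta z_{k+1},\\
a_k\le2x_k+y_k+C\eta(\|V_k\|+x_k+z_k+b_k).
\end{gathered}
$$

Put $u_k=z_k+K_1x_k+K_2y_k$, where $K_1=4/(1-\lambda)$ and $K_2=2(1+K_1)/(1-\lambda)$. Adding the inequalities, and using $\bar X^{k+1}=\bar X^k-\eta\bar S^k$, we obtain

$$
\begin{gathered}
u_{k+1}\le\big(\tfrac{1+\lambda}2+C\eta\big)u_k+C(\eta\|V_k\|+b_k),\\
\|\bar X^{k+1}-\bar X^k+\eta V_k\|\le C\eta(u_k+b_k).
\end{gathered}\tag{A.2}
$$

Below, fix $\frac{1+\lambda}2<\varrho_0<\varrho_1<\varrho<1$.

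**Proof of Lemma 2.2.** Multiply each $H_i^{[j]}$ by a smooth compactly supported function that equals $1$ within distance one of $\mathcal R$. The new fields are bounded and have bounded Lipschitz Jacobians. We analyze the run with these fields, and we show that it never meets the cutoff.

The error $S_i^k-H_i(X_i^k)$ is a sum of at most $q$ terms of the form

$$
\Phi(X_i^{s+1})-\Phi(X_i^s),\qquad k-q\le s<k, \tag{A.3}
$$

where $\Phi$ is a batch average minus $H_i$. Hence (A.1) holds with $b_k=0$ and $V_k=H(\bar X^k)$. For small $\eta$, (A.2) gives

$$
u_{k+1}\le\varrho_0u_k+C\eta\|H(\bar X^k)\|.
$$

Since $u_0\le C\eta$, we get $u_k\le C\eta$ and $\bar X^{k+1}=\bar X^k-\eta H(\bar X^k)+O(\eta^2)$.

If $\bar X^k\in\mathcal R$, Lemma 2.1(a) now yields

$$
\|N(\bar X^{k+1})\|^2\le(1-4\eta)\|N(\bar X^k)\|^2+C\eta^2\le1/36 .
$$

The means therefore stay in $\mathcal R$. The copies stay within $C\eta<1$ of the means, so the cutoff has no effect.

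Write $H=H(\bar X^k)$. Taylor's formula, Lemma 2.1(a) and Young's inequality give

$$
h(\bar X^{k+1})\le h(\bar X^k)-c\eta\|H\|^2+C\eta u_k^2,\qquad u_{k+1}^2\le\varrho_0u_k^2+C\eta^2\|H\|^2 .
$$

Their sum gives the descent inequality for small $\eta$. The remaining bounds follow from (A.2), $x_k\le u_k$, and $\|G\|+\|N\|\le C\|H\|$. ∎

**Proof of Lemma 2.3.** A field $\Phi$ with a bounded Lipschitz Jacobian satisfies

$$
\begin{aligned}
\|\Phi(Y)-\Phi(X)-\Phi(Y')+\Phi(X')\|\le{}&C\|(Y-Y')-(X-X')\|\\
&+C(\|Y-X\|+\|Y'-X'\|)\|X-X'\|.
\end{aligned}\tag{A.4}
$$

To see this, integrate the Jacobian along $[X',X]$ and along $[Y',Y]$.

Let $\alpha_k$ be the sum of $a_k+x_k$ over the two runs. The previous proof shows that

$$
\alpha_k\le C\min\{\eta,\ \omega_k+\omega_k'\}.
$$

Apply (A.4) to the terms (A.3), to the increments of $H_i$, and to $H_i(\bar X^k)-H_i(X_i^k)$. This shows that the difference of the runs satisfies (A.1), with $V_k=H(\bar X^k)-H(\bar X'^k)$ and $b_k=\alpha_k\|\mathbf X^k-\mathbf X'^k\|$.

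Let $\tilde u_k$ be the quantity $u_k$ for this difference. Since $b_k\le C\alpha_k\|Z_k\|+C\eta\tilde u_k$, (A.2) gives

$$
\begin{gathered}
\tilde u_{k+1}\le\varrho_0\tilde u_k+C(\eta\|V_k\|+\alpha_k\|Z_k\|),\\
\|Z_{k+1}-Z_k+\eta V_k\|\le C\eta(\tilde u_k+\alpha_k\|Z_k\|).
\end{gathered}\tag{A.5}
$$

Initially $\tilde u_0\le C\eta\|Z_0\|$. Suppose that $\tilde u_k\le\|Z_k\|$. Since $\|V_k\|\le C\|Z_k\|$, we get $\|Z_{k+1}-Z_k\|\le C\eta\|Z_k\|$ and

$$
\tilde u_{k+1}\le(\varrho_0+C\eta)\|Z_k\|\le\|Z_{k+1}\|.
$$

Induction proves the first claim.

For (2.2) we may assume $Z_0\ne0$. By (A.4) and (A.5),

$$
\|V_{k+1}-V_k\|\le C\eta(\|V_k\|+\tilde u_k)+C\alpha_k\|Z_k\|.
$$

For small $\eta$ it follows that

$$
\tilde u_{k+1}-\sqrt\eta\,\|V_{k+1}\|\le\varrho_1\big(\tilde u_k-\sqrt\eta\,\|V_k\|\big)+C\alpha_k\|Z_k\|.
$$

Thus $r_k=(\tilde u_k-\sqrt\eta\|V_k\|)_+/\|Z_k\|$ satisfies $r_k\le1$ and $r_{k+1}\le\varrho r_k+C\alpha_k$. Iterate this from time $t$, and substitute $\tilde u_k\le\sqrt\eta\|V_k\|+r_k\|Z_k\|$ in the second line of (A.5). ∎

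## Appendix B. Convergence Analysis

**Proof of Proposition 2.4.** We may assume that $\mathcal K_\kappa$ is nonempty, so $\kappa\le C$. For $Y\in\mathcal K_\kappa$, put

$$
B_Y=A_Y+\kappa I,\qquad Q_Y(Z)=-\langle Z,B_YZ\rangle_Y .
$$

Lemma 2.1(b) and the definition of $\mathcal K_\kappa$ give

$$
\|B_YZ\|_Y\ge\tfrac\kappa2\|Z\|_Y,\qquad\|A_YZ\|_Y\le3\|B_YZ\|_Y. \tag{B.1}
$$

We choose a small radius $r$, then a large integer $k_0$, and finally a small $\zeta$. All three may depend on $\kappa$ and $\eta$. The assertion is trivial for $s<k_0$, so assume $s\ge k_0$.

*Step 1: growth of $Q$.* Take two runs starting in $E_\kappa(t,s)$. Let $Y_k\in\mathcal K_\kappa$ be nearest to $\bar X^k$. Suppose that $t+k_0\le k<t+s$ and $\|Z_k\|\le r$, and write $Y=Y_k$. Then

$$
\|V_k-A_YZ_k\|\le C(r+\zeta)\|Z_k\|. \tag{B.2}
$$

By (2.2) and (B.1), we have $Z_{k+1}=(1+\eta\kappa)Z_k-\eta B_YZ_k+e$, where

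$$
\|e\|_Y\le C\eta\Big(\sqrt\eta+\frac{r+\varrho^{k_0}+\zeta}\kappa\Big)\|B_YZ_k\|_Y\le\frac\eta4\|B_YZ_k\|_Y .
$$

Expanding the quadratic form, and using $\eta\|B_Y\|_Y\le1/4$, gives

$$
Q_Y(Z_{k+1})\ge(1+\eta\kappa)^2Q_Y(Z_k)+\eta\|B_YZ_k\|_Y^2 .
$$

The restrictions on $\eta$ used here do not depend on $\kappa$.

We also have $\|Y_{k+1}-Y_k\|\le C\zeta$. By uniform continuity and (B.1), the last term absorbs the change from $Q_{Y_k}$ to $Q_{Y_{k+1}}$ when $\zeta$ is small. Therefore

$$
Q_{Y_{k+1}}(Z_{k+1})\ge(1+\eta\kappa)^2Q_{Y_k}(Z_k). \tag{B.3}
$$

*Step 2: the growth continues.* Suppose also that $Q_{Y_k}(Z_k)>0$. Then $\|A_YZ_k\|_Y\ge\kappa\|Z_k\|_Y$, and (B.2) gives $\|V_k\|\ge c\kappa\|Z_k\|$. On the other hand, $\|V_k\|\le\omega_k+\omega_k'\le2\zeta$. For small $\zeta$ this forces $\|Z_k\|\le r/2$, and so $\|Z_{k+1}\|\le r$.

Consequently, if $\|Z_k\|\le r$ and $Q_{Y_k}(Z_k)>0$ at $k=t+k_0$, then (B.3) applies until time $t+s$. In that case

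$$
Q_{Y_{t+k_0}}(Z_{t+k_0})\le Cr^2(1+\eta\kappa)^{-2(s-k_0)}. \tag{B.4}
$$

*Step 3: volume.* Cover the $\zeta$-neighborhood of $\mathcal K_\kappa$ by finitely many balls of radius $2\zeta$ with centers in $\mathcal K_\kappa$. At a center $Y$, choose a unit eigenvector $z$ of $A_Y$ with eigenvalue at most $-2\kappa$. For small $\zeta$, we have $4\zeta\le r$, and $Q_{Y'}(z)\ge c\kappa$ for all $Y'\in\mathcal K_\kappa$ within $3\zeta$ of $Y$.

Let $E'$ be the image of the compact set $E_\kappa(t,s)$ under $X_{\rm init}\mapsto\bar X^{t+k_0}$. Suppose two points of $E'$ lie in the ball around $Y$ and differ by a multiple of $z$. By (B.4), their distance is at most $C'(1+\eta\kappa)^{-s}$, with $C'$ independent of $t$ and $s$. Fubini's theorem bounds the measure of $E'$ by $C''(1+\eta\kappa)^{-s}$.

By Lemma 2.3, the map $X_{\rm init}\mapsto\bar X^{t+k_0}$ has a $2^{t+k_0}$-Lipschitz inverse on its image. This inverse multiplies measure by at most $2^{np(t+k_0)}$, which proves the proposition. ∎

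**Lemma B.1.** *If (3.1) holds at $Y$, there is a ball $\mathcal B$ around $Y$ such that every run satisfies $\sum_{k:\bar X^k\in\mathcal B}\omega_k\le C/\eta$. If also $Y\in\Omega$, the run converges to $Y$.*

*Proof.* For $\bar X^k$ in a small ball $\mathcal B$, (3.1) and Lemma 2.1(a) give $|\Psi_k-f(Y)|\le C\omega_k^{1/\alpha}$.

Consider the indices with $\bar X^k\in\mathcal B$ and $\sigma<\omega_k\le2\sigma$. Their values $\Psi_k$ lie in an interval of length $C\sigma^{1/\alpha}$. At each of them, the monotone sequence $\Psi$ drops by at least $c\eta\sigma^2$. Their number is therefore at most $1+C\sigma^{1/\alpha-2}/\eta$. Multiply by $2\sigma$ and sum over dyadic $\sigma\le C$. The sum converges because $\alpha<1$.

If $Y\in\Omega$ and the run did not converge, it would cross some annulus inside $\mathcal B$ infinitely often. This is impossible, because the steps starting in $\mathcal B$ have finite total length. ∎

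**Proof of Theorem 3.1.** Suppose the index equals $j\ge1$ throughout $\Omega$. The $j$-th smallest Hessian eigenvalue is continuous and negative on this compact set, and all later eigenvalues are nonnegative. Hence $\Omega\subset\mathcal K_\kappa$ for some rational $\kappa>0$. Since $\omega_k\to0$, we get

$$
X_{\rm init}\in\bigcup_t\bigcap_sE_\kappa(t,s).
$$

This set is null by Proposition 2.4, which proves the first assertion.

Next we show that, if $\Omega$ is not a single point, the Hessian has nullity at least two at every $Y\in\Omega$. Nullity zero would make $Y$ an isolated stationary point, contradicting connectedness.

Suppose the nullity is one. Choose local coordinates $(x,y)\in\mathbb R^{m-1}\times\mathbb R$ in which $\partial_x^2f$ is invertible. Near $Y$, the equation $\partial_xf=0$ defines a $C^1$ curve $x=x(y)$, and

$$
\|\partial_xf(x,y)\|\ge c\|x-x(y)\|.
$$

All nearby points of $\Omega$ lie on this curve. Since $\Omega$ is compact, connected and not a point, it contains an arc of the curve. Along that arc the gradient vanishes and $f=f(Y)$. Near an interior point of the arc we therefore have

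$$
|f-f(Y)|\le C\|x-x(y)\|^2\le C\|\operatorname{grad}f\|^2 .
$$

This is (3.1) at a point of $\Omega$. Lemma B.1 makes the run converge, a contradiction.

If $\Omega$ is a point, the remaining assertions follow from the first. Otherwise, for $m\le2$ the Hessian vanishes on $\Omega$. For $m=3$ the index is $0$ or $1$ on $\Omega$, and for almost every $X_{\rm init}$ it is not identically $1$. ∎

**Proof of Theorem 3.2.** In this proof, constants may also depend on $\eta$, $\gamma$ and the density bound.

Cover the stationary set by finitely many open balls from Lemma B.1. Outside them $\|H\|\ge c$, so $\omega_k\le C\omega_k^2$ there. Hence $\sum_k\omega_k\le\ell$ for a constant $\ell$ common to all runs. Every run therefore converges, and Theorem 3.1 identifies the limit for almost every $X_{\rm init}$.

The stationary points with $\lambda_{\min}(\operatorname{Hess}f)\le-\gamma$ form a compact set, and each belongs to some $\mathcal K_\kappa$. Cover this set by finitely many open balls $B(Y_i,\zeta_i/2)$, where $Y_i\in\mathcal K_{\kappa_i}$ and $\zeta_i$ comes from Proposition 2.4.

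By compactness, for small $\zeta'>0$ these balls contain every $X\in\mathcal R$ such that

$$
\|H(X)\|\le\zeta'\quad\text{and}\quad\lambda_{\min}(\operatorname{Hess}f(\Pi X))\le-\gamma .
$$

Decrease $\zeta'$ so that $\zeta'\le\zeta_i$ for all $i$, and so that $\bar X^k$ moves by at most $\zeta_i/2$ over any time interval on which $\sum\omega_k\le\zeta'$.

Let $T\le\infty$ be the first $(\epsilon,\gamma)$-stationary time. Greedily divide $[0,T)$ into at most $n_0=\lceil2\ell/\zeta'\rceil+1$ consecutive intervals, each of which is a single index or has $\sum\omega_k\le\zeta'$.

By Lemma 2.2, at most $C_2/\epsilon$ indices have $\mathtt{StaGap}>\epsilon$. Fix an integer $b\ge C_2/\epsilon+1$. Suppose one of the intervals contains $[t,t+s]$ with $s\ge b$. Some index in $[t,t+s]$ has gap at most $\epsilon$. Since this index precedes $T$, its smallest Hessian eigenvalue is below $-\gamma$. Its mean iterate therefore lies in some $B(Y_i,\zeta_i/2)$, and it follows that $X_{\rm init}\in E_{\kappa_i}(t,s)$.

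For a large fixed integer $K_3$, Proposition 2.4 gives

$$
\mathbb P\Big(X_{\rm init}\in\bigcup_i\bigcup_{t\ge0}E_{\kappa_i}(t,K_3t+b)\Big)\le Ce^{-cb}.
$$

Outside this event, an interval starting at $t$ has at most $K_3t+b$ elements. Induction over the intervals gives $T\le(K_3+2)^{n_0}b$. Choose $b$ of order $1/\epsilon+\log(1/\delta)$. ∎

## Appendix C. Proofs for the Counterexamples

Throughout this appendix, $o(1)$ refers to $M\to\infty$ with the other parameters fixed. It is uniform in the point and in the stepsizes. Constants $C$ do not depend on $M$.

**Proof of Lemma 4.3.** By symmetry, assume $w_0>0$. Write

$$
E=e^{-\mu s},\qquad\phi=s-\theta,\qquad b=M/w^2=s^2/M.
$$

Then $E\le g\le3E$, $b\ge1$ for large $M$, and

$$
\partial_\theta g=-E\sin\phi,\qquad\partial_wg=-bE\big(\sin\phi-\mu(2-\cos\phi)\big).
$$

Distinguishing $|\sin\phi|\ge\mu/2$ from $|\sin\phi|<\mu/2$ gives the first bound below. The second follows from $3\mu\le1/4$:

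$$
\|\nabla g\|\ge\mu g/6\ \text{ everywhere},\qquad\|\nabla g\|\ge bg/12\ \text{ if }|\sin\phi|\ge\tfrac12 . \tag{C.1}
$$

We also have $\|\nabla g\|\le CbE$ and $\|\nabla^2g\|\le Cb^2E$. Since $s\ge M/2$, we have $b^2E=o(1)$. Along each step, therefore, $w$ keeps its sign, $s$ and $\theta$ change by $o(1)$, and $b$ and $g$ change by factors $1+o(1)$.

Write $\Delta$ for the increment over step $k$. Taylor's formula and (4.2) give

$$
g_k-g_{k+1}\ge\frac{\eta_k}{2A}\|\nabla g(\xi_k)\|^2\ge\frac{\|\nabla g(\xi_k)\|\,\|\Delta\xi\|}{2A^2}. \tag{C.2}
$$

Together with (C.1), this yields $1/g_{k+1}-1/g_k\ge\eta_k\mu^2/(72A)$. The first assertion follows.

If $|\sin\phi_k|\ge1/2$, then (C.1) and (C.2) give

$$
\Delta\log(2-\cos\phi)=\Delta\log g+\mu\Delta s\le\Big(-\frac1{24A^2}+2\mu\Big)b\|\Delta\xi\|<0 .
$$

The steps of $\phi$ are $o(1)$. Hence $\phi$ cannot cross $\pi/2+2\pi\mathbb Z$ upward, and it cannot cross $-\pi/2+2\pi\mathbb Z$ downward. This proves the second assertion.

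Suppose $g_k\le g_0/\vartheta$, and let $j<k$ be the last index with $g_j\ge\vartheta g_k$. Then $g_j\le2\vartheta g_k$, and

$$
\theta_k-\theta_j\ge s_k-s_j-4\pi\ge\mu^{-1}\log(\vartheta/3)-4\pi=4\pi .
$$

Between times $j$ and $k$, the angle thus crosses a full copy of $I$. The steps in this period that start in $I$ have total length at least $1/2$. Let $T_I$ be the sum of their stepsizes. Cauchy–Schwarz, (4.2) and (C.2) give

$$
\tfrac14\le T_I\,A^2\sum_{i=j}^{k-1}\eta_i\|\nabla g(\xi_i)\|^2\le2A^3T_Ig_j\le4A^3\vartheta T_Ig_k .
$$

So $T_I\ge1/(16A^3\vartheta g_k)$. Combining this with the first assertion proves the third. ∎

We now fix $R\ge1$ and $0<3w_1<w_2<2$, and define

$$
\begin{aligned}
\mathcal U&=\{2w_1<|w|<w_2-w_1,\ \|v\|<R\},\\
\mathcal T&=\{w_1\le|w|\le w_2,\ \|v\|\le R\}\ \cup\ \{0<|w|<w_1,\ \|v\|\le g(\xi)\}.
\end{aligned}
$$

Given $A$, take $\mu$ and $c_0$ from Lemma 4.3 and put $\gamma=c_0/6$. The parameter $M$ is chosen last.

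On the first part of $\mathcal T$, the functions $a_i$ have zero gradient. On the second part, $\|v\|^2\le g^2$. Hence (C.1) gives

$$
\nabla_\xi F=\nabla g+o(1)\|\nabla g\|\ne0\qquad\text{on }\mathcal T. \tag{C.3}
$$

**Lemma C.1.** *Let a sequence $(\xi_k,v^k)$ start in $\mathcal U$. Suppose that every step from a point of $\mathcal T$ satisfies (4.2) and*

$$
|v_i^{k+1}|\le e^{-\eta_k(a_i(\xi_k)-2\gamma)}|v_i^k|\quad\text{for all }i. \tag{C.4}
$$

*For large $M$, the sequence stays in $\mathcal T$. If $\sum_k\eta_k=\infty$, its accumulation set is $\Gamma$.*

*Proof.* Suppose all points before time $k$ lie in $\mathcal T$. Then Lemma 4.3 applies up to time $k$.

From $g_k\le g_0$ we get $s_k\ge s_0-\mu^{-1}\log3$. Thus $|w_k|\le|w_0|+o(1)\le w_2$.

By (C.4), a step from $|w|\ge w_1$ does not increase $\|v\|$. A step from the other part of $\mathcal T$ ends with $\|v\|=o(1)$. So $\|v^k\|\le R$.

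It remains to treat the case $|w_k|<w_1$. Here $s_k-s_0\ge M/(2w_1)$, so $g_k\le g_0/\vartheta$ for large $M$. Each $a_i$ equals $1$ on an arc of length one and is at least $-\gamma$ elsewhere. Lemma 4.3 gives

$$
\sum_{j<k}\eta_j\big(a_i(\xi_j)-2\gamma\big)\ge c_0\max\{t_k,1/g_k\}-3\gamma t_k\ge\frac{c_0}{2g_k}.
$$

Since $g_k=o(1)$, it follows that $\|v^k\|\le Re^{-c_0/(2g_k)}\le g_k$. This closes the induction.

If $t_k\to\infty$, then $g_k\to0$. Hence $w_k\to0$, $v^k\to0$ and $\theta_k\to\infty$. The increments of $\theta_k$ tend to zero, so every point of $\Gamma$ is an accumulation point. ∎

**Proof of Theorem 4.1.**

*The loss.* Write $x=(z,y)\in\mathbb R^3\times\mathbb R^{n-3}$. Let $w$ and $\theta$ be the latitude and longitude of $\sigma=z/\|z\|$, and let $v=y/\|z\|$.

Choose $w_1$ small, $w_2<\pi/2$ close to $\pi/2$, and $R$ large. Then the set $U$ of points of $\mathcal R$ whose coordinates lie in $\mathcal U$ has probability at least $1-\delta$. Put $A=4(1+R^2)/\cos^2w_2$.

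Using a cutoff, choose a smooth $f$ on the sphere that equals $F$ near $\{|w|\le w_2,\ \|v\|\le R\}$. Extend it smoothly to $\mathbb R^n$ so that it is homogeneous of degree zero near $\mathcal R$. The coordinates $(w,\theta,v)$ are orthonormal along $\Gamma$, so the Hessian eigenvalues there are $0,0,a_1,\dots,a_{n-3}$.

*The iteration.* All losses coincide, so all agents agree and $S_i^k=D_i^k=H(x^k)$. Since $x^\top\nabla f(x)=0$, VRSGT reads

$$
x^+=(1-\eta\beta N)x-\eta(1-N/2)\nabla f(x),\qquad N=\|x\|^2-1 .
$$

For $x\in\mathcal R$ and $\eta\beta\le1/3$, taking squared norms gives

$$
|N^+|\le(1-\eta\beta)|N|+2\eta^2\|\nabla f(x)\|^2 . \tag{C.5}
$$

The iterates therefore stay in $\mathcal R$ for small $\eta$.

Suppose the coordinates of $x=x^k$ lie in $\mathcal T$, and let $\hat x=x/\|z\|=(\sigma,v)$. By homogeneity, $x^+$ is a positive multiple of $\hat x-\eta_k\nabla f(\hat x)$, where

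$$
\eta_k=\frac{\eta(1-N/2)}{(1-\eta\beta N)\|z\|^2}\in\big[\eta/2,\ 2(1+R^2)\eta\big].
$$

For small $\eta$ we have $\eta_k\le1$. The two blocks of $\hat x-\eta_k\nabla f(\hat x)$ are

$$
\hat z^+=\rho\,\sigma-\eta_k\operatorname{grad}_\sigma F,\qquad\hat y_i^+=(1-\eta_ka_i)v_i,\qquad\text{where }\rho=1+\eta_k\sum_ia_iv_i^2 .
$$

On $\mathcal T$ we have $1-\eta_k\gamma\le\rho\le1+R^2$. Since $\operatorname{grad}_\sigma F$ is orthogonal to $\sigma$, we get $\|\hat z^+\|\ge\rho\ge e^{-2\eta_k\gamma}$. The identity $v^+=\hat y^+/\|\hat z^+\|$ now gives (C.4).

The new $\sigma$ is the normalization of $\sigma-(\eta_k/\rho)\operatorname{grad}_\sigma F$. By (C.3) and $\|\nabla g\|=o(1)$,

$$
\xi^+-\xi=-\frac{\eta_k}\rho\Big(\operatorname{diag}(1,\cos^{-2}w)\,\nabla g+o(1)\|\nabla g\|\Big).
$$

This gives (4.2) with the chosen $A$.

Lemma C.1 now applies. In particular $\nabla f(x^k)\to0$, so (C.5) gives $N\to0$. Hence $\Omega=\Gamma$. For $n=4$, the coefficient $a_1$ takes both values $1$ and $-\gamma$ on $\Gamma$, which proves the last assertion of the theorem.

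*No approximate second-order point.* Let $n\ge5$. By (C.3), the only stationary points in the compact set $\mathcal T\cup\Gamma$ are those of $\Gamma$. There the smallest Hessian eigenvalue is $-\gamma$. So, for some $\epsilon_0>0$, every point of this set with $\|\operatorname{grad}f\|^2\le2\epsilon_0$ has a Hessian eigenvalue below $-\gamma/2$. On $\mathcal R$,

$$
\mathtt{StaGap}\ge\|G(x)\|^2\ge\tfrac12\|\operatorname{grad}f(\Pi x)\|^2,
$$

and (b) follows.

*The other stationary points.* The second-order stationary points form a compact set $\Sigma$ disjoint from $\mathcal T\cup\Gamma$. Take a smooth cutoff $\chi_1$ on the sphere that equals $1$ near $\Sigma$ and $0$ near $\mathcal T\cup\Gamma$. Replace $f$ on the sphere by $f+\chi_1\langle e,\cdot\rangle$, and extend it as before.

For small $e\in\mathbb R^n$, compactness shows that all second-order stationary points lie in the interior of $\{\chi_1=1\}$. By Sard's theorem, they are nondegenerate for almost every such $e$. This gives (a) and does not change the runs considered in (b). ∎

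**Proof of Theorem 4.2.** Write $x=(z,v)\in\mathbb R^2\times\mathbb R^{m-2}$, where $z$ has polar radius $2+w$ and angle $\theta$. Take $w_1=1/4$, $w_2=1$, $R=1$ and $A=18$.

Choose a smooth $f$ that equals $F$ near $\{|w|\le1,\ \|v\|\le1\}$ and equals $\|x\|^2/2$ outside a compact set. Its gradient and Hessian are Lipschitz, and $L\ge1$.

A gradient step from $\mathcal T$ with $\eta_k\le1$ satisfies

$$
v_i^+=(1-\eta_ka_i)v_i,\qquad\xi^+-\xi=-\eta_k\Big(\operatorname{diag}\big(1,(2+w)^{-2}\big)\nabla g+o(1)\|\nabla g\|\Big).
$$

Hence (4.2) and (C.4) hold, and Lemma C.1 traps every initial point of the open set $\mathcal U$. The compactness and perturbation arguments that end the preceding proof apply here as well. They give $\epsilon_0$ and property (a).

Finally, take $x_*\in\mathcal U$, and choose $r$ so large that $x_*+\mathcal B/r\subset\mathcal U$. Replace $f$ by $x\mapsto r^2f(x_*+x/r)$. This preserves $L$ and the Hessian eigenvalues, and the change of variables maps gradient descent runs to gradient descent runs with the same stepsizes. Every initial point of $\mathcal B$ is therefore trapped. ∎
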